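# A Sharp Steplength Threshold for the WYL Method with a Nonmonotone Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a nonmonotone line search for the unmodified WYL conjugate gradient method that evaluates no gradients at trial points. Its first trial step has length $\tau\|g_k\|/L_k$, where $L_k$ is a nondecreasing secant estimate. Suppose that the objective is bounded below and that its gradient is uniformly continuous on the initial level set. Then $\|g_k\|\to0$ if $\tau<\sqrt2$, and $\liminf\|g_k\|=0$ if $\tau=\sqrt2$. If $\tau<\sqrt2$ and the gradient is Lipschitz, then $\sum\|g_k\|^2<\infty$. Examples in three variables, with Lipschitz gradients and unbounded level sets, show that $\|g_k\|\to0$ can fail at $\tau=\sqrt2$, and that $\|g_k\|$ can be a positive constant for every $\tau>\sqrt2$.

**Key words:** conjugate gradient method, nonmonotone line search, global convergence, sharp threshold

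Let $f:R^n\to R$ be continuously differentiable with gradient $g$, and consider the problem
$$\min\{f(x)\mid x\in R^n\}.\tag{1}$$
With $f_k=f(x_k)$ and $g_k=g(x_k)$, a conjugate gradient method has the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k.\tag{2}$$
The Polak–Ribière–Polyak (PRP) choice of $\beta_k$ can fail on nonconvex functions [1]. Wei, Yao and Liu [2] proposed the nonnegative variant
$$\beta_{k+1}^{WYL}=\frac{g_{k+1}^T\left(g_{k+1}-\frac{\|g_{k+1}\|}{\|g_k\|}g_k\right)}{\|g_k\|^2}.\tag{3}$$
The nonmonotone Armijo rule of Grippo, Lampariello and Lucidi [3] accepts a steplength $\alpha$ when
$$f(x_k+\alpha d_k)\le\max_{0\le j\le m(k)}f_{k-j}+\delta\alpha g_k^Td_k,\qquad 0\le m(k)\le\min(k,m).\tag{4}$$

Two kinds of convergence theorem for the WYL method are relevant here, and both assume a Lipschitz gradient. The first kind uses Wolfe-type searches and the technique of Gilbert and Nocedal [4]. It gives $\liminf\|g_k\|=0$ when the level set is bounded [2,5].

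The second kind restricts the step and gives $\|g_k\|\to0$. It goes back to the work of Grippo and Lucidi [6,7] and of Shi and Shen [8] on the PRP method. The result closest to ours is that of Wei, Yang and Qin [9, Theorem 2.2]. They fix $c'\in(\frac12,1)$, backtrack from
$$\alpha=\frac{1-c'}{2L_k}\frac{\|g_k\|^2}{\|d_k\|^2},\tag{5}$$
and require both (4) and the test
$$g_{k+1}^Td_{k+1}\le-c'\|g_{k+1}\|^2,\tag{6}$$
which needs the gradient at the trial point.

For other conjugate gradient methods, convergence without a sufficient descent test is proved in [10,11]. An $O(\varepsilon^{-2})$ bound with a gradient-free line search is given in [12], and non-Lipschitz gradients are treated in [13].

In this paper the theorem of [9] is strengthened in three ways.

* Lipschitz continuity of the gradient is weakened to uniform continuity.
* The test (6) is removed.
* The trial value (5) is replaced by $\tau\|g_k\|/(L_k\|d_k\|)$ with any $\tau<\sqrt2$. The ratio of this value to (5) exceeds $4\tau\|d_k\|/\|g_k\|$.

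We also prove that, for $n\ge3$ and functions that are bounded below, $\sqrt2$ is the exact threshold, and we determine what happens at the threshold. To our knowledge, no exact steplength threshold was previously known for the WYL method.

## 1 New nonmonotone line search

Let $\Omega=\{x:f(x)\le f_0\}$, which may be unbounded. We use the following assumptions.

**(H1)** $\Delta=f_0-\inf f$ is finite.

**(H2)** $g$ is uniformly continuous on $\Omega$.

For rates we use a stronger form of (H2).

**(H3)** $g$ is Lipschitz continuous on $\Omega$ with constant $L$.

Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. As in [8,9], take any $L_0>0$ and set
$$L_{k+1}=\max\left(L_k,\|y_k\|/\|s_k\|\right),\tag{7}$$
with $L_{k+1}=L_k$ if $s_k=0$.

**New nonmonotone line search.** Fix $\tau>0$, $\delta\in(0,\frac12]$, $\rho\in(0,1)$, $c\in(0,\frac12)$ and an integer $m\ge0$. Call the index $k$ *regular* if $g_k^Td_k\le-c\|g_k\|^2$. At a regular index choose any integer $m(k)\in[0,\min(k,m)]$, and at an irregular index put $m(k)=0$. If $g_k^Td_k=0$, put $\alpha_k=0$. Otherwise $\alpha_k$ is the first of the numbers
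$$-\operatorname{sign}(g_k^Td_k)\,\rho^j\,\frac{\tau\|g_k\|}{L_k\|d_k\|},\qquad j=0,1,2,\dots,$$
that satisfies (4).

**Algorithm 1**

Step 0. Choose $x_0$ and $L_0>0$. Put $d_0=-g_0$ and $k=0$.

Step 1. Stop if $g_k=0$.

Step 2. Find $\alpha_k$ by the line search above. Compute $x_{k+1}$, $d_{k+1}$ and $L_{k+1}$ from (2), (3) and (7).

Step 3. Increase $k$ by one and return to Step 1.

From now on we consider infinite runs, so that $g_k\ne0$. Write
$$a_k=\|g_k\|,\quad u_k=\frac{g_k}{a_k},\quad w_k=-\frac{d_k}{a_k},\quad r_k=\|w_k\|,\quad t_k=u_k^Tw_k,\quad b_k=\frac{a_{k+1}}{a_k}(1-u_k^Tu_{k+1}).$$
Thus $b_k\ge0$ and $t_k\le r_k$, and $k$ is regular exactly when $t_k\ge c$.

**Lemma 1.1** Every run of (2), (3) satisfies
$$w_{k+1}=u_{k+1}+b_kw_k,\qquad r_{k+1}^2=b_k^2r_k^2+2t_{k+1}-1,\tag{8}$$
$$2a_k^2b_k=\|y_k\|^2-(a_{k+1}-a_k)^2.\tag{9}$$

**Proof** Formula (3) says that $\beta_{k+1}=b_ka_{k+1}/a_k$, which gives the first identity. The second follows by expanding $\|w_{k+1}-u_{k+1}\|^2=b_k^2r_k^2$. Both sides of (9) equal $2a_ka_{k+1}-2g_k^Tg_{k+1}$. ∎

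Our analysis uses only three properties of the steps. A run of (2), (3), (7) is called *$\tau$-admissible* if the following hold.

**(A1)** $\|s_k\|\le\tau a_k/L_k$ for all $k$.

**(A2)** If $k$ is regular, then $\alpha_k>0$ and (4) holds. Otherwise $f_{k+1}\le f_k$.

**(A3)** There is $\gamma\in(0,1)$ such that, at every regular $k$, either $\|s_k\|\ge\gamma a_k/(L_kr_k)$, or some $z\in\Omega$ satisfies
$$\|z-x_k\|\le\|s_k\|/\gamma,\qquad\|g(z)-g_k\|\ge\gamma a_k/r_k.$$

By (A2), all iterates of an admissible run lie in $\Omega$.

**Lemma 1.2** Algorithm 1 is well defined and its runs are $\tau$-admissible. This remains true if the test (6) is added to the line search. The runs of the method of [9] with the estimate (7) are $\frac12$-admissible. In each case $\gamma$ depends only on the parameters.

**Proof** If $g_k^Td_k\neq0$, every trial value has $\alpha g_k^Td_k<0$, so (4) holds once $|\alpha|$ is small. By (8), $t_{k+1}\ge1-b_kr_k$, and by (9), $b_k\to0$ as $\alpha\to0$. Hence (6) also holds for small $|\alpha|$, and all three searches terminate.

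Property (A2) is immediate, and so is (A1) for Algorithm 1. When (6) is imposed, $r_k\ge t_k>\frac12$ for all $k$. The step (5) then has length $(1-c')a_k/(2L_kr_k)\le a_k/(2L_k)$.

To prove (A3), let $k$ be regular. If the first trial is accepted, the first alternative holds for $\gamma\le\tau c$ in Algorithm 1, and for $\gamma\le(1-c')/2$ in [9]. Otherwise the trial $\alpha'=\alpha_k/\rho$ was rejected.

Suppose that $\alpha'$ violates (4). The function $\phi(\alpha)=f(x_k+\alpha d_k)-f_k-\delta\alpha g_k^Td_k$ has $\phi(0)=0$, $\phi'(0)<0$ and $\phi(\alpha')>0$. Let $\alpha''\in(0,\alpha')$ be the first positive zero of $\phi'$, and put $z=x_k+\alpha''d_k$. Then $z\in\Omega$ because $\phi(\alpha'')<0$. Moreover $(g(z)-g_k)^Td_k=(1-\delta)t_ka_k^2$, so $\|g(z)-g_k\|\ge(1-\delta)ca_k/r_k$.

Suppose instead that $\alpha'$ satisfies (4) but violates (6). Then $z=x_k+\alpha'd_k\in\Omega$, and the value $b$ of $b_k$ at this trial satisfies $br_k>1-c'$. By (9) and $r_k>\frac12$,
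$$\|g(z)-g_k\|^2\ge2a_k^2b\ge(1-c')a_k^2/r_k^2.$$
In both cases $\|z-x_k\|\le\|s_k\|/\rho$, so the second alternative holds for a suitable $\gamma$. ∎

## 2 Global convergence

Throughout this section the run is $\tau$-admissible. Put
$$h_k=\frac12\left(\frac{L_k\|s_k\|}{a_k}\right)^2\le\frac{\tau^2}2,\qquad p_k=\left(\frac{L_0}{L_k}\right)^2r_k,\qquad D_k=\frac{a_k\|s_k\|}{r_k},$$
where $D_k$ is used only for regular $k$.

**Lemma 2.1** For all $k$ we have $p_{k+1}\le h_kp_k+1$. If $k+1$ is irregular, then
$$p_{k+1}^2\le h_k^2p_k^2-(1-2c)(L_0/L_{k+1})^4.\tag{10}$$
If $\tau<\sqrt2$, then $p_k\le P:=2/(2-\tau^2)$ for all $k$.

**Proof** By (7), $\|y_k\|\le L_{k+1}\|s_k\|$. Hence (9) gives $b_k\le h_k(L_{k+1}/L_k)^2$. Substituting this into the two identities (8) proves the first two claims. The last follows by induction from $p_0=1$. ∎

Inequality (10) will replace the test (6), because it forces regular indices to recur. The idea that sufficient descent can hold automatically at many iterations appears, for the Dai–Yuan method, in [14]. The next lemma is a form of the standard summability property of rule (4); compare [15] and [9, Lemma 2.2].

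**Lemma 2.2** Assume (H1). There is a set $E$ of regular indices that meets $[k,k+m]$ for every regular $k$ and satisfies
$$\sum_{e\in E}D_e\le\frac{\Delta}{\delta c}.\tag{11}$$

**Proof** If $k$ is regular, define the parent of $k+1$ to be an index $k-j$ attaining the maximum in (4). Otherwise define it to be $k$. This gives an infinite tree with root $0$ in which each vertex has at most $m+1$ children. By König's lemma it contains an infinite path $0=n_0<n_1<\cdots$.

Let $E$ consist of the regular indices of the form $e=n_{j+1}-1$. For such an index,
$$f_{n_{j+1}}\le f_{n_j}+\delta g_e^Ts_e=f_{n_j}-\delta t_eD_e\le f_{n_j}-\delta cD_e.$$
If $n_{j+1}-1$ is irregular, then $n_{j+1}=n_j+1$ and $f_{n_{j+1}}\le f_{n_j}$. Summing over $j$ gives (11).

Each block $[n_j,n_{j+1}-1]$ has at most $m+1$ elements, and a block ending in an irregular index is a singleton. So a block containing a regular index ends in an element of $E$. ∎

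Under (H2) alone the estimates $L_k$ may be unbounded. We treat that case first.

**Lemma 2.3** Assume (H1), (H2) and $L_k\to\infty$. Then $\liminf a_k=0$. If $\tau<\sqrt2$, then $a_k\to0$.

**Proof** Let $\omega$ be the modulus of continuity of $g$ on $\Omega$, and choose $\sigma>0$ with $\omega(\sigma)\le1$. Let $x\in\Omega$ with $\|g(x)\|>2$, and move from $x$ a distance $\sigma$ in the direction $-g(x)$. As long as the path is in $\Omega$, the slope of $f$ along it is at most $1-\|g(x)\|<0$. So the path stays in $\Omega$, and $\sigma(\|g(x)\|-1)\le\Delta$. Therefore $\|g\|\le G:=2+\Delta/\sigma$ on $\Omega$, and
$$\|s_k\|\le\tau G/L_k\to0.\tag{12}$$

Fix $\varepsilon>0$. Choose $K$ such that $\omega(\|s_k\|/\gamma)\le\gamma\varepsilon/4$ for $k\ge K$. In particular, $\|y_k\|\le\gamma\varepsilon/4$ for these $k$.

Call $k\ge K$ *calm* if $a_k\ge\varepsilon$ and $\|w_k-u_k\|\le\frac12$. A calm index is regular and has $r_k<2$, so the second alternative in (A3) is impossible there. The first alternative and (7) give
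$$\|s_k\|\ge\frac{\gamma\varepsilon}{2L_k}\quad\text{and}\quad L_{k+1}=L_k\qquad\text{for calm }k.\tag{13}$$

Suppose that $i\ge K$ and $a_k\ge\varepsilon$ for $i\le k<j$. Then $b_k\le\frac18$ on this range by (9), and (8) gives
$$\|w_k-u_k\|=b_{k-1}r_{k-1}\le8^{-(k-i)}r_i+\tfrac17\qquad(i<k<j).$$
Let $J_i$ be the least positive integer with $8^{J_i}\ge4r_i$. Then every $k\in[i+J_i,j)$ is calm. If $a_k\ge\varepsilon$ for all large $k$, then (13) makes $L_k$ eventually constant, a contradiction. As $\varepsilon$ is arbitrary, $\liminf a_k=0$.

Now let $\tau<\sqrt2$, and suppose that $a_i\ge2\varepsilon$ for infinitely many $i\ge K$. For each such $i$, let $j>i$ be the first index with $a_j<\varepsilon$. Then $\|g_j-g_i\|>\varepsilon$. We contradict (H2) by showing that $\|x_j-x_i\|\to0$ as $i\to\infty$.

By Lemma 2.1, $J_i=O(1+\log(L_i/L_0))$. By (12), the steps with $k\in[i,j)$ and either $k<i+J_i$ or $k\ge j-m$ have total length at most
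$$(J_i+m)\tau G/L_i\to0.$$
For any other $k\in[i,j)$, the indices $k,\dots,k+m$ are calm. Choose $e\in E\cap[k,k+m]$. By (13), $L_e=L_k$ and $D_e\ge\gamma\varepsilon^2/(4L_k)$. Hence $\|s_k\|\le4\tau GD_e/(\gamma\varepsilon^2)$. Each $e$ is chosen at most $m+1$ times, so these steps have total length at most
$$\frac{4(m+1)\tau G}{\gamma\varepsilon^2}\sum_{e\in E,\ e\ge i}D_e,$$
which tends to zero by (11). ∎

**Theorem 2.1** Assume (H1) and (H2). Every infinite $\tau$-admissible run, and in particular every infinite run of Algorithm 1, has the following properties.

(i) If $\tau<\sqrt2$, then $\lim_{k\to\infty}\|g_k\|=0$.

(ii) If $\tau<\sqrt2$ and (H3) holds, then
$$\sum_{k=0}^\infty\|g_k\|^2\le C(\|g_0\|^2+\Delta),$$
where $C$ depends only on $\tau,\delta,c,\gamma,m,L_0$ and $L$. In particular, only $O(\varepsilon^{-2})$ iterates of the whole run have $\|g_k\|\ge\varepsilon$.

(iii) If $\tau=\sqrt2$, then $\liminf_{k\to\infty}\|g_k\|=0$.

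**Proof** By Lemma 2.3 we may assume that $L_k\le\bar L<\infty$ for all $k$. Under (H3) we take $\bar L=\max(L_0,L)$. Put $\kappa=\bar L/L_0$ and $Q=1+\tau\kappa$. Then
$$r_k\le\kappa^2p_k,\qquad a_{k+1}\le a_k+\bar L\|s_k\|\le Qa_k.\tag{14}$$
Since $h_k\le1$, inequality (10) shows that $p_k^2$ drops by at least $(1-2c)\kappa^{-4}$ on arrival at each irregular index. So there are infinitely many regular indices, and $E$ is infinite. We shall use the following fact.

(∗) There is no infinite subset of $E$ on which $a_e$ is bounded away from zero and $r_e$ is bounded.

Indeed, on such a subset (11) gives $\|s_e\|\to0$. For large $e$ this excludes the first alternative in (A3), since $L_e\le\bar L$. It also excludes the second, by (H2).

(i) By Lemma 2.1, $r_k\le R:=\kappa^2P$, and at most $R^2/(1-2c)$ consecutive indices are irregular. Put
$$N=\lfloor R^2/(1-2c)\rfloor+m+1.$$
By Lemma 2.2, any $N$ consecutive indices contain an element of $E$. By (14), each $k\ge N$ therefore satisfies
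$$a_k\le Q^Na_e\quad\text{for some }e\in E\cap(k-N,k].\tag{15}$$
Fact (∗) gives $a_e\to0$ along $E$. Hence $a_k\to0$.

(ii) Under (H3), either alternative in (A3) implies $\|s_e\|\ge\gamma^2a_e/(\bar Lr_e)$. Thus $D_e\ge\gamma^2a_e^2/(\bar LR^2)$. We use (14) for $k<N$ and (15) for $k\ge N$, where each $e$ occurs at most $N$ times. With (11) this gives
$$\sum_{k=0}^\infty a_k^2\le NQ^{2N}\left(a_0^2+\frac{\bar LR^2\Delta}{\delta c\gamma^2}\right).$$

(iii) Suppose that $a_k\ge\varepsilon>0$ for all $k$. List $E$ as $e_1<e_2<\cdots$, and put $P_j=p_{e_j}$. By (∗) and (14), $P_j\to\infty$.

By Lemma 2.2, the interval $(e_j,e_{j+1}]$ contains at most $m+1$ regular indices. Lemma 2.1 and $h_k\le1$ then give
$$P_{j+1}\le h_{e_j}P_j+m+1.$$
Let $j$ be so large that $P_j\ge2(m+1)$. If $P_{j+1}>P_j$, then $h_{e_j}\ge\frac12$, and so $\|s_{e_j}\|\ge\varepsilon/\bar L$. Consequently
$$D_{e_j}\ge\frac{\varepsilon^2}{\bar L\kappa^2P_j}\ge\frac{\varepsilon^2}{\bar L\kappa^2(m+1)}\log\frac{P_{j+1}}{P_j}.$$
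The inequality between the outer terms is trivial if $P_{j+1}\le P_j$. Summing it over all large $j$ contradicts (11), because $P_j\to\infty$. ∎

**Remark** By Lemma 1.2, Theorem 2.1 contains Theorem 2.2 of [9] for the estimate (7). That paper also allows $L_k$ to be updated with the quotient $s_k^Ty_k/\|s_k\|^2$. Under (H3), part (ii) holds for that variant too. Indeed, $L_0\le L_k\le\bar L$, all indices are regular, and (A1)–(A3) hold as in Lemma 1.2. Also, (5), (8), (9) and $r_k>\frac12$ give $r_{k+1}\le1+(L/(4L_0))^2$. These facts and $a_{k+1}\le Qa_k$ are all that the proof of (ii) requires.

## 3 Examples

We now show that the ranges of $\tau$ in Theorem 2.1 cannot be enlarged, even when a Lipschitz constant is known. We prescribe the iterates and then interpolate, as is done for other methods in [16]. The tool is the following extension theorem of Wells, in the explicit form of Azagra, Le Gruyer and Mudarra [17, Theorem 3.4].

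**Lemma 3.1** Let distinct points $x_k$, vectors $g_k$ and numbers $f_k$ satisfy, for all $i<j$,
$$4\left|f_j-f_i-\tfrac12(g_i+g_j)^T(x_j-x_i)\right|+\|g_j-g_i\|^2\le\|x_j-x_i\|^2.\tag{16}$$
Put $\psi(x)=\inf_k\{f_k+g_k^T(x-x_k)+\frac12\|x-x_k\|^2\}$, and let conv denote the convex envelope. Then
$$f=\operatorname{conv}\left(\psi+\tfrac12\|\cdot\|^2\right)-\tfrac12\|\cdot\|^2$$
has a 1-Lipschitz gradient, and $f(x_k)=f_k$, $\nabla f(x_k)=g_k$ for all $k$.

If $f_*=\inf_k(f_k-\frac12\|g_k\|^2)$ is finite, then $\psi\ge f_*$. Since $f_*+\frac12\|\cdot\|^2$ is convex, it follows that $f\ge f_*$.

**Theorem 3.1** Let $n\ge3$, $\tau\ge\sqrt2$ and $L_0>0$. There are a starting point and a function $f$, bounded below and with $L_0$-Lipschitz gradient on $R^n$, for which Algorithm 1 behaves as follows.

(i) If $\tau>\sqrt2$, then $\|g_k\|$ is a positive constant.

(ii) If $\tau=\sqrt2$, then $\limsup\|g_k\|>0$.

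This holds for all $\delta,\rho,c,m$ allowed in Algorithm 1, and also when the test (6) is added.

**Proof** By scaling $f$ and adding idle variables, we may take $L_0=1$ and $n=3$. We shall choose unit vectors $u_k$ and numbers $a_k\in(0,1]$. They determine $g_k=a_ku_k$ and $b_k$, and then $w_k$ through (8) with $w_0=u_0$. Put $v_k=w_k/r_k$, $q_k=a_{k+1}/a_k$, $x_0=0$, $f_0=0$, and
$$s_k=x_{k+1}-x_k=-\tau a_kv_k,\qquad f_{k+1}=f_k+\tfrac12(g_k+g_{k+1})^Ts_k.\tag{17}$$
It is enough to arrange that (16) holds, that the points $x_k$ are distinct, that $f_k$ is bounded below, and that
$$u_{k+1}^Tw_k\ge0\quad\text{for all }k.\tag{18}$$
Indeed, Lemma 3.1 then supplies $f$, and $L_k\equiv1$. By (18), $t_k\ge1$ and $f_{k+1}\le f_k+\frac12g_k^Ts_k$. So the first trial step, which is (17), passes (4) and (6) at every iteration.

*Step 1: building blocks.* Fix orthonormal vectors $\zeta,\nu$ and a large even integer $T$. The run begins with the *initial zigzag*
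$$a_k=a_0,\qquad u_k=(\zeta+(-1)^k\nu)/\sqrt2\qquad(0\le k<T).$$
Consecutive vectors $u_k$ are orthogonal, so $w_k=u_0+\cdots+u_k$. The tangent of the angle between $v_k$ and $\zeta$ is at most $1/(k+1)$, and $w_{T-1}=T\zeta/\sqrt2$.

An *orthogonal step* chooses $u_{k+1}\perp w_k$ with a prescribed value $\chi=u_k^Tu_{k+1}\in[-\frac12,\frac12]$. In $R^3$ this is possible whenever $|u_k^Tv_k|\le1/\sqrt2$. After such a step,
$$t_{k+1}=1,\qquad r_{k+1}^2=b_k^2r_k^2+1,\qquad\|v_{k+1}-v_k\|\le\frac2{r_{k+1}},\qquad f_k-f_{k+1}=\frac{\tau a_k^2t_k}{2r_k}.\tag{19}$$
We shall have $r_k\ge2$ for all $k\ge T-1$, so one orthogonal step can always follow another.

A *later zigzag* starts at an index $k$ reached by an orthogonal step, so that $u_k^Tv_k=1/r_k$. Choose a unit vector $\nu'\perp v_k$ with $u_k^T\nu'=-1/r_k$. Keep the gradient norm fixed, and take the next unit vectors alternately equal to $(v_k+\nu')/\sqrt2$ and $(v_k-\nu')/\sqrt2$, for a positive even number of steps. Consecutive unit vectors are again orthogonal. Each pair of steps adds $\sqrt2v_k$ to $w$, and the intermediate directions are within $1/r_k$ of $v_k$.

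Every zigzag ends with $u^Tv=1/\sqrt2$, so an orthogonal step can follow it. All these steps satisfy (18), and zigzag steps have $\|y_k\|=\sqrt2a_k\le\|s_k\|$.

*Step 2: the sequence for $\tau>\sqrt2$.* Take $a_k\equiv1$ and $\theta=\min(\frac12,\frac{\tau^2}2-1)$. After the initial zigzag, use only orthogonal steps with $\chi=-\theta$. For these steps $b_k=1+\theta$ and $\|y_k\|^2=2+2\theta\le\|s_k\|^2$. By (19), $r_k$ grows geometrically, and
$$\sum_{k\ge T}\frac1{r_k}\le\frac{\sqrt2}{\theta T}.$$
Hence $f_k$ is bounded below, and $\sup_{k\ge T-1}\|v_k-\zeta\|\to0$ as $T\to\infty$.

*Step 3: the sequence for $\tau=\sqrt2$.* Take a large integer $l_0\ge5$. Let $a_0=2^{-l_0}$, and let $T$ be the least even integer with $T/\sqrt2\ge2^{l_0}$. The initial zigzag is followed by cycles $l=l_0,l_0+1,\dots$. Cycle $l$ starts with $a=2^{-l}$ and $r\in[2^l,2^l+2]$.

The cycle first takes $l^3$ orthogonal steps with $q=2^{1/l^2}$, which raise $a$ to $1$. It then takes $l^2(l+1)$ orthogonal steps with $q=2^{-1/l^2}$, which lower $a$ to $2^{-l-1}$. In all these steps we choose $\chi=(q-q^{-1})/2$. This gives
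$$\|y_k\|^2=2a_k^2=\|s_k\|^2,\qquad 1\ge b_k=1-\tfrac12(q-1)^2\ge1-\frac1{2l^4}.$$
There are at most $3l^3$ such steps. By (19), throughout them
$$r\ge\left(1-\frac3{2l}\right)2^l\ge2^{l-1},\qquad r^2\le(2^l+2)^2+3l^3<4^{l+1}.$$
The cycle ends with the shortest later zigzag that brings $r$ into $[2^{l+1},2^{l+1}+2]$.

By (19), the first orthogonal step of the cycle lowers $f$ by at most $4^{-l}$, and each of the others by at most $2^{1-l}$. The zigzag has at most $2^{l+2}$ steps, each lowering $f$ by at most $\sqrt2\,4^{-l-1}$. Thus cycle $l$ lowers $f$ by $O(l^32^{-l})$. During the cycle, $v$ stays within $O(l^32^{-l})$ of its value at the start.

It follows that $f_k$ is bounded below, while $a_k=1$ infinitely often. Moreover, $\sup_{k\ge T-1}\|v_k-\zeta\|$ and $\sup_k|q_k-1|$ tend to zero as $l_0\to\infty$.

*Step 4: verification of (16).* Fix a small $\eta>0$ and put $K=\lceil1/\eta\rceil$. In either construction, take $T\ge K+20$ so large that:

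* $|q_k-1|\le\eta$ and $v_k^T\zeta\ge1/\sqrt2$ for all $k$;
* $\|v_k-\zeta\|\le\eta$ for all $k\ge K$.

Then $\zeta^Tx_k$ is strictly decreasing, so the points are distinct. The number $\mu_k=u_k^T\zeta$ is within $\eta$ of $1/\sqrt2$ if $u_k$ comes from a zigzag, and within $\eta$ of $0$ if it comes from an orthogonal step.

For $i<j$, write
$$X=x_j-x_i,\qquad Y=g_j-g_i,\qquad A=\max_{i\le k\le j}a_k,\qquad S=\sum_{k=i}^{j-1}\|s_k\|.$$
By (17), condition (16) reads $4|Z|+\|Y\|^2\le\|X\|^2$, where
$$Z=\frac12\sum_{k=i}^{j-1}(g_k+g_{k+1}-g_i-g_j)^Ts_k.$$
For $j=i+1$ we have $Z=0$, and $\|y_i\|\le\|s_i\|$ was checked above. So let $j-i\ge2$. We always have $\|Y\|\le2A$. Taking $M$ consecutive steps next to an index where $a_k=A$ also gives
$$S\ge M\tau(1-\eta)^MA\qquad(1\le M\le j-i).\tag{20}$$
There are four cases. The constants in the terms $O(\eta)$ are absolute.

(a) *$i\ge K$ and $j-i\ge3$.* Here $\|X\|\ge(1-\eta)S$. All products $g_{k'}^Tv_k$ with $i\le k,k'\le j$ lie in $[-2\eta A,(1/\sqrt2+2\eta)A]$. Hence $|Z|\le(1/\sqrt2+4\eta)AS$. By (20) with $M=3$,
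$$\frac{4|Z|+\|Y\|^2}{\|X\|^2}\le\frac{2\sqrt2}{3\tau}+\frac4{9\tau^2}+O(\eta)\le\frac89+O(\eta).$$

(b) *$i\ge K$ and $j-i=2$.* Again $\|X\|\ge(1-\eta)S$, and now
$$|Z|\le\tfrac12\tau A^2\left(|2\mu_{i+1}-\mu_i-\mu_{i+2}|+O(\eta)\right).$$
Each zigzag and each string of orthogonal steps produces at least two vectors. So $u_{i+1}$ is of the same kind as one of its neighbours, and $|2\mu_{i+1}-\mu_i-\mu_{i+2}|\le1/\sqrt2+4\eta$. By (20) with $M=2$,
$$\frac{4|Z|+\|Y\|^2}{\|X\|^2}\le\frac{\sqrt2\tau+4}{4\tau^2}+O(\eta)\le\frac34+O(\eta).$$

(c) *$i<K$ and $j\ge T$.* For small $\eta$, (20) with $M=20$ gives $S\ge17A$. Also $|Z|\le2AS$ and $\|X\|\ge S/\sqrt2$. Therefore
$$4|Z|+\|Y\|^2\le8AS+4A^2\le S^2/2\le\|X\|^2.$$

(d) *$j<T$.* All indices lie in the initial zigzag, so $g_k+g_{k+1}=\sqrt2A\zeta$ and $\|X\|\ge S/\sqrt2\ge2A$. If $j-i$ is odd, then $Z=0$ and $\|Y\|^2=2A^2\le\|X\|^2$. If $j-i$ is even, then $Y=0$ and $|Z|=A|\nu^TX|/\sqrt2$. The vector $-X$ makes an angle of at most $\pi/4$ with $\zeta$, so $4|Z|\le2A\|X\|\le\|X\|^2$.

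Thus (16) holds in all cases once $\eta$ is small enough. ∎

## 4 Conclusion

Consider Algorithm 1 on the class of functions of $n\ge3$ variables that satisfy (H1) and (H2). It guarantees $\|g_k\|\to0$ if and only if $\tau<\sqrt2$, and it guarantees $\liminf\|g_k\|=0$ if and only if $\tau\le\sqrt2$. These ranges are the same for every finite memory $m$. They do not change if the gradient is Lipschitz with a known constant, or if the test (6) is restored. The constant $\sqrt2$ comes from identity (9), which bounds the weight of the previous direction by half the squared relative change of the gradient.

The examples have unbounded level sets, as the hypotheses of [9] allow; we have not determined the threshold when the level set is bounded. The results are theoretical, and no numerical comparison is claimed.
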